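\documentclass[10pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[The slowest Gibbs sampler on the square]{The slowest Gibbs sampler on the square: the sharp exponent for nearest-neighbour interactions of bounded strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Franke and Helali (2018) bounded the relaxation time of the Gibbs sampler for the Ising model on the $n\times n$ square by $n^4e^{(4n+2)/T}$. Their paths give the same exponent $4/T$ for every nearest-neighbour model whose edge weights have cross ratios at most $e^{4/T}$. This class contains the Ising models with couplings in $[-1,1]$ and arbitrary external fields. We show that, for each fixed $T$ below the critical temperature of the Ising model, the worst relaxation time in the class is $\sinh(2/T)^{2n}\exp\{O(n^{2/3}\log n)\}$. The lower bound comes from the ordinary ferromagnet with an explicit boundary condition. The upper bound comes from paths that turn around the centre of the square.
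\end{abstract}
\maketitle

\section*{Introduction}

The Ising model on $\Lambda=\{1,\dots,n\}^2$ at temperature $T$, with couplings $J_{uv}\in[-1,1]$ and external field $h\in\mathbb{R}^\Lambda$, is the distribution
\begin{equation}\label{ising}
\pi(x)=\frac1{Z_T}\exp\Big\{\frac1T\Big(\sum_{u\sim v}J_{uv}x_ux_v+\sum_vh_vx_v\Big)\Big\},\qquad x\in\{-1,1\}^\Lambda,
\end{equation}
where the first sum runs over the edges of the grid. The \emph{ferromagnet} is the case $J\equiv1$, and its critical temperature $T_c$ is given by $\sinh(2/T_c)=1$. A boundary condition is a field carried by the boundary sites, and in image analysis the field is the observed picture. One therefore wants convergence bounds for sampling algorithms that hold whatever the field is.

We work in a somewhat larger class. The \emph{cross ratio} of a positive function $W$ of two variables is
$$\rho(W)=\max_{a,a',b,b'}\frac{W(a,b)\,W(a',b')}{W(a,b')\,W(a',b)} .$$
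Let $\M_n(T)$ be the set of distributions of the form
\begin{equation}\label{class}
\pi(x)\propto\prod_{v}w_v(x_v)\prod_{u\sim v}W_{uv}(x_u,x_v),\qquad \rho(W_{uv})\le e^{4/T},
\end{equation}
on a space $\chi=\prod_{v\in\Lambda}\Sigma_v$. Here all weights are positive and each $\Sigma_v$ is a finite set with at least two elements. Every model \eqref{ising} belongs to $\M_n(T)$. So does the Potts model with edge weight $\exp\{\frac2T\mathbf 1_{a=b}\}$, with any number of colours and any fields.

The Gibbs sampler picks a site uniformly and redraws its spin from the conditional law given the other spins. Its matrix $P$ is reversible with respect to $\pi$, with eigenvalues $1=\beta_0>\beta_1\ge\dots\ge\beta_{|\chi|-1}$. The \emph{relaxation time} is $(1-\beta_1)^{-1}$. For a transition $e=(x,y)$ write $Q(e)=\pi(x)P(x,y)$.

\begin{theo}[Diaconis and Stroock \cite{DS}]\label{DS}
Let $\beta^*=\max\{\beta_1,|\beta_{|\chi|-1}|\}$. Then
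$$4\|P^k(x,\cdot)-\pi\|_{var}^2\le\frac{1-\pi(x)}{\pi(x)}(\beta^*)^{2k}.$$
If each pair $x\ne y$ is joined by a path $\gamma_{xy}$ of possible transitions, then
$$\beta_1\le1-\frac1\kappa,\qquad\text{where}\quad \kappa=\max_e\,Q(e)^{-1}\sum_{\gamma_{xy}\ni e}|\gamma_{xy}|\,\pi(x)\pi(y).$$
\end{theo}

Following work of Ingrassia \cite{Ing} and of Shiu and Chen \cite{SC}, Franke and Helali \cite{FH} took the paths that correct the spins in lexicographic order. For the ferromagnet with $h=0$ they obtained
\begin{equation}\label{FH}
\beta_1\le1-n^{-4}e^{-(4n+2)/T}.
\end{equation}
The exponent $4/T$ depends only on the cross ratios. Up to a constant factor in the gap, the same paths give \eqref{FH} on all of $\M_n(T)$ (see Lemma \ref{sweep}). Uniform bounds of this type also appear in Schonmann \cite{Sch}, in Berger, Kenyon, Mossel and Peres \cite{BKMP} and in Mossel and Sly \cite{MS}.

This paper determines how far the exponent can be lowered if the bound is to remain uniform. For every fixed $T<T_c$ we prove that
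\begin{equation}\label{main}
\sup_{\pi\in\M_n(T)}\frac1{1-\beta_1}=\sinh(2/T)^{2n}\exp\big\{O(n^{2/3}\log n)\big\}.
\end{equation}
The same formula holds when the supremum is restricted to the ferromagnet with plus, minus and free boundary spins. The exponent $2\log\sinh(2/T)$ is the surface tension of an Ising interface along the diagonal of the unit square.

Section 1 describes the paths and states the upper bound (Theorem \ref{upper}) and the matching example (Theorem \ref{lower}). Section 2 compares them with earlier work, Section 3 concludes, and Section 4 contains the proofs.

\section{Main result}

Unless stated otherwise $T<T_c$ is fixed. The letter $C$ denotes constants that depend only on $T$, and $n$ is larger than such a constant. We put
$$\lambda=\log\sinh\tfrac2T,\qquad \tau=\tfrac2T+\log\tanh\tfrac1T,\qquad t=e^{-2/T},$$
$$s=\lceil n^{1/3}\rceil,\qquad \eps_n=n^{2/3}\log n .$$
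The condition $T<T_c$ means $t<\sqrt2-1$. Since $e^{\tau-\lambda}=2/(1+t)^2$ and $e^{2\lambda-\tau}=1+(1+t^2)(1-2t-t^2)/(4t)$, it implies
\begin{equation}\label{order}
0<\lambda<\tau<2\lambda .
\end{equation}

\subsection{Selection of paths}
Let $\mu$ be a positive probability measure on a finite product space. For a set $B$ of coordinates let
$$\D_B(f)=\mu\big[(f-\mu[f\mid x_{B^c}])^2\big]=\min\big\{\mu[(f-g)^2]:\ g\text{ does not depend on }x_B\big\}.$$
Let $R(\mu)$ be the least constant such that $\Var_\mu f\le R(\mu)\sum_v\D_{\{v\}}(f)$ for all $f$. On $\Lambda$, the variational formula for $\beta_1$ gives
\begin{equation}\label{gap}
(1-\beta_1)^{-1}=n^2R(\pi).
\end{equation}

For configurations $x,y$ and a set $I$ of coordinates, let $z^I$ be the configuration equal to $y$ on $I$ and to $x$ elsewhere. Any increasing sequence of sets $I$, from the empty set to the full set, gives a path from $x$ to $y$. The lexicographic order leads to the following known bound, which we shall apply to thin regions.

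\begin{lem}\label{sweep}
Let $\mu$ have the form \eqref{class} on a set $B\subset\Lambda$ with at most $d$ sites in each column. Then $R(\mu)\le2|B|\,e^{4(d+1)/T}$.
\end{lem}

Now let the coordinates $1,\dots,m$ form a cycle, with $m\ge3$ and indices taken modulo $m$, and suppose that
\begin{equation}\label{cyc}
\mu(x)=\prod_{i=1}^mW_i(x_i,x_{i+1}),\qquad \rho(W_i)\le K .
\end{equation}
An arc of the cycle has two ends, so the argument of Lemma \ref{sweep} costs $K^2$. We save a factor $K$ by letting the starting point depend on the pair $(x,y)$. Let $p_i(x)=\mu(x_i\mid x_1,\dots,x_{i-1})$ and
\begin{equation}\label{Phi}
q_I(x,y)=\prod_{i\in I}p_i(x)\prod_{i\notin I}p_i(y),\qquad
\Phi(I)=\log\frac{\mu(x)\mu(y)}{\mu(z^I)\,q_I(x,y)} .
\end{equation}
Choose $j=j(x,y)\in\{1,\dots,m\}$ to maximize $\Phi(\{1,\dots,j\})-\Phi(\{j+1,\dots,m\})$. The path from $x$ to $y$ is then given by the arcs
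$$I_{j,k}=\{j+1,\dots,j+k\},\qquad 0\le k\le m .$$

\begin{lem}\label{cycle}
If $\mu$ satisfies \eqref{cyc}, then $R(\mu)\le2m^2K$.
\end{lem}

\subsection{Upper bound for the second largest eigenvalue}\label{geom}
To use Lemma \ref{cycle} we divide the square into thin sectors. We identify the sites with the unit cells of $[-n/2,n/2]^2$, and locate each cell by its centre $(p,q)$. Choose $r\in[20s^2,20s^2+1)$ with $r-n/2\in\Z$, and let $\Lambda_0$ be the set of cells contained in $[-r,r]^2$. The \emph{channels} are the sets
\begin{equation}\label{channel}
\Big\{(p,q):\ r<p<\frac n2,\ \ |q-\alpha p|\le\frac p{2s}\Big\},\qquad \alpha=-1+\frac{2j-1}s,\quad 1\le j\le s,
\end{equation}
and their images under quarter turns. There are $m=4s$ channels, which we call $L_1,\dots,L_m$ in cyclic order. The \emph{separator} $S_i$ consists of the sites of $\Lambda\setminus\Lambda_0$ in the cone between $L_{i-1}$ and $L_i$.

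Each of these $2m$ cones has an opening between $1/(2s)$ and $1/s$. Two adjacent sites outside $\Lambda_0$ subtend an angle less than $2/r<1/(2s)$ at the origin. Hence an edge of $\Lambda\setminus\Lambda_0$ either stays in one cone or joins two consecutive cones.

For $\pi$ as in \eqref{class}, define
$$W_i(x_{S_i},x_{S_{i+1}})=\sum_{x_{L_i}}\ \prod_{v\in L_i}w_v(x_v)\prod_{u\sim v}W_{uv}(x_u,x_v),$$
where the last product runs over the edges of $\Lambda\setminus\Lambda_0$ that meet $L_i$. We bound $\rho(W_i)$ by comparison with the ferromagnet. When $\mu$ is itself a ferromagnetic Ising measure, the next lemma is the inequality of Ding, Song and Sun \cite[Theorem 1.1]{DSS}. Our proof adapts their induction.

\begin{lem}\label{compare}
On a finite graph with vertex set $V$, let $J_{uv}\ge0$ and $h_v\ge0$. Let $\mu\propto\prod w_v\prod W_{uv}$ have positive weights with $\rho(W_{uv})\le e^{4J_{uv}}$. Let $\phi_v:\Sigma_v\to\mathbb R$ satisfy $\max\phi_v-\min\phi_v\le2h_v$, and put $\mu^\pm(x)\propto\mu(x)\exp\{\pm\sum_v\phi_v(x_v)\}$. Then the marginals at any vertex $o$ satisfy
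$$\|\mu^+_o-\mu^-_o\|_{var}\le M_o(h),$$
where $M_o(h)$ is the mean of $\sigma_o$ under the measure on $\{-1,1\}^V$ proportional to $\exp\{\sum J_{uv}\sigma_u\sigma_v+\sum h_v\sigma_v\}$.
\end{lem}

\begin{prop}\label{cross}
For every $\pi\in\M_n(T)$ and every $i$, we have $\rho(W_i)\le e^{2\lambda n+C\eps_n}$.
\end{prop}

These estimates give the first half of \eqref{main}.

\begin{theo}\label{upper}
For every $T<T_c$ there are constants $C$ and $n_0$ such that, for all $n\ge n_0$ and all $\pi\in\M_n(T)$, the Gibbs sampler satisfies
$$\beta_1\le1-\sinh(2/T)^{-2n}\exp\{-Cn^{2/3}\log n\}.$$
\end{theo}

\subsection{Lower bound for the second largest eigenvalue}\label{example}
For the example we identify the sites with the unit cells of $[0,n]^2$. Put
$$\ell=s^2,\qquad g=\lceil\lambda\ell/\tau\rceil,\qquad k=\lfloor n/\ell\rfloor-1\le s .$$
By \eqref{order} we have $2\le g<\ell$. Parametrize each side of the square by its coordinate in $[0,n]$, and declare the segments
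$$[\,j\ell,\ (j+1)\ell-g\,],\qquad 1\le j\le k,$$
to be \emph{free}. Outside the free segments, put the boundary condition $+1$ on the left and right sides and $-1$ on the top and bottom sides. Thus each boundary edge that is not free adds $\pm1$ to the field $h_v$ of the cell it borders. Let $\pi^\star$ be the ferromagnet \eqref{ising} with this field.

The four corners are then joined in pairs by two interfaces, and there are two equally likely pairings. The proportion $\lambda/\tau$ of fixed boundary spins is chosen so that an interface along one side costs $\lambda n$. To change the pairing, the two interfaces must meet, and this raises their total cost from $2\lambda n$ to at least $4\lambda n$. Section \ref{lowerproof} makes these statements precise.

\begin{theo}\label{lower}
For every $T<T_c$ there are constants $C$ and $n_0$ such that, for all $n\ge n_0$, the Gibbs sampler for $\pi^\star$ satisfies
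$$\beta_1\ge1-\sinh(2/T)^{-2n}\exp\{Cn^{2/3}\log n\}.$$
In particular, every choice of paths has $\kappa\ge\sinh(2/T)^{2n}\exp\{-Cn^{2/3}\log n\}$.
\end{theo}

\subsection{The second largest eigenvalue in absolute value}
The matrix $P$ is an average of orthogonal projections in $L^2(\pi)$. Its eigenvalues are therefore nonnegative, and $\beta^*=\beta_1$.

\begin{cor}
For every $T>0$,
$$\lim_{n\to\infty}\frac1n\log\sup_{\pi\in\M_n(T)}\frac1{1-\beta^*}=\max\big\{0,\ 2\log\sinh(2/T)\big\}.$$
The limit is unchanged if the supremum is taken only over the ferromagnet with fields $h_v\in\{-1,0,1\}$ supported on the boundary.
\end{cor}

\begin{proof}
For $T<T_c$ combine Theorems \ref{upper} and \ref{lower}. For $T\ge T_c$ we have $\M_n(T)\subset\M_n(T')$ for every $T'<T_c$. Apply Theorem \ref{upper} at $T'$, let $T'\uparrow T_c$, and note that $(1-\beta^*)^{-1}\ge1$.
\end{proof}

\section{Comparison}

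The bound \eqref{FH} and the cut-width bounds of \cite{BKMP,MS} have exponent $4/T$. We know of no published improvement of this exponent that holds for all fields below $T_c$. Theorem \ref{upper} replaces it by
$$2\lambda=\frac4T-2\log2+2\log\big(1-e^{-4/T}\big).$$
The gain in the bound exceeds a factor $4^n$ for large $n$, and the new exponent vanishes at $T_c$. By Theorem \ref{lower} no further exponential gain is possible.

Much more is known for particular boundary conditions. For the ferromagnet with $h=0$, which is the model treated in \cite{FH}, the relaxation time is $e^{\tau n+o(n)}$. This is due to Martinelli \cite{Mar} at low temperature and to Cesi, Guadagni, Martinelli and Schonmann \cite{CGMS} for all $T<T_c$. Our results add nothing to that case. They do show, by \eqref{order}, that at every $T<T_c$ the worst boundary condition is exponentially slower than the free one. The table lists the three exponents.

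\begin{center}
\begin{tabular}{l|ccccc}
$T$&$0.5$&$1$&$1.5$&$2$&$T_c$\\ \hline
lexicographic paths, $4/T$&$8.000$&$4.000$&$2.667$&$2.000$&$1.763$\\
worst case, $2\lambda$&$6.613$&$2.577$&$1.136$&$0.323$&$0$\\
free ferromagnet, $\tau$&$3.963$&$1.728$&$0.793$&$0.228$&$0$
\end{tabular}
\end{center}

The ratio $2\lambda/\tau$ lies strictly between $1$ and $2$. It tends to $2$ as $T\to0$ and to $\sqrt2$ as $T\uparrow T_c$. With the plus boundary condition, in contrast, Ganguly and Gheissari \cite{GG} proved that the mixing time is polynomial.

Slow convergence under mixed boundary conditions was proved by Alexander \cite{Ale} and by Alexander and Yoshida \cite{AY}. Gillman and Randall \cite{GR} obtained slow mixing from four well-separated frustrated vertices, and our example has a bottleneck of the same kind. What is added here is the tuning of the boundary, which makes the exponent optimal at every $T<T_c$.

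Two other ingredients are borrowed. The choice of starting point in Lemma \ref{cycle} is the idea behind the cycle lemma of Dvoretzky and Motzkin \cite{DM}. The contour estimate \eqref{onearm} is a random-line inequality of the kind developed by Pfister and Velenik \cite{PV}.

\section{Conclusion}

On the square and for $T<T_c$, the exponent $4/T$ can be lowered to $2\log\sinh(2/T)$ uniformly over $\M_n(T)$, and no further. At the exponential scale, bulk fields, frustration and larger spin spaces can do no more harm than a boundary condition does to the ferromagnet. We do not claim that the error term $n^{2/3}\log n$ is optimal, and we have not determined the corresponding exponent for the cube in dimension three or more.

\section{Proof of the main result}

In the first two proofs we write $F_i=(f-\mu[f\mid x_{\{i\}^c}])^2$, so that $\mu[F_i]=\D_{\{i\}}(f)$. If $z$ and $z'$ agree outside the coordinate $i$, then
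\begin{equation}\label{step}
(f(z)-f(z'))^2\le2F_i(z)+2F_i(z').
\end{equation}
We also use the identity $2\Var_\mu f=\sum_{x,y}\mu(x)\mu(y)(f(x)-f(y))^2$.

\subsection{Proof of Lemma \ref{sweep}}
Number the sites of $B$ column by column, from bottom to top, and let $I_i$ be the set of the first $i$ sites. At most $d+1$ edges join $I_i$ to $B\setminus I_i$: one vertical edge, and one horizontal edge for each site of the current column. Hence
$$\mu(x)\mu(y)\le e^{4(d+1)/T}\mu(z^{I_i})\,\mu(z^{B\setminus I_i}).$$
The map $(x,y)\mapsto(z^{I_i},z^{B\setminus I_i})$ is a bijection. So under $\mu\otimes\mu$ the law of $z^{I_i}$ is at most $e^{4(d+1)/T}\mu$. By \eqref{step} and the Cauchy--Schwarz inequality,
$$(f(x)-f(y))^2\le2|B|\sum_i\big(F_i(z^{I_{i-1}})+F_i(z^{I_i})\big).$$
Taking expectations gives the lemma. \qed

\subsection{Proof of Lemma \ref{cycle}}
Fix $x$ and $y$. Since $\mu=\prod_ip_i$, the function $\Phi$ in \eqref{Phi} vanishes on the empty set and on the full set. Put $e_i=\mathbf 1_{i\in I}$. The term $\log q_I$ is affine in the $e_i$. Any function $\varphi$ of two bits $e,e'$ is an affine function plus $c\,\mathbf 1_{e\ne e'}$, where $2c=\varphi(0,1)+\varphi(1,0)-\varphi(0,0)-\varphi(1,1)$. Applying this to each term $-\log W_i(z^I_i,z^I_{i+1})$, we find numbers $d_i$ and $c_i$ such that
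$$\Phi(I)=\sum_{i\in I}d_i+\sum_{i=1}^mc_i\mathbf 1_{e_i\ne e_{i+1}},\qquad \sum_{i=1}^md_i=0,\qquad |c_i|\le\tfrac12\log K .$$

It follows that $\Phi(I)-\Phi(I^c)=2\sum_{i\in I}d_i$. Thus $j=j(x,y)$ maximizes the partial sum $d_1+\dots+d_j$. These partial sums are periodic in $j$, so $\sum_{i\in I_{j,k}}d_i\le0$ for every $k$. An arc has at most two ends, and therefore $\Phi(I_{j,k})\le\log K$. In other words,
\begin{equation}\label{load}
\mu(x)\mu(y)\le K\mu(z^I)\,q_I(x,y)\qquad\text{for every arc $I$ on the path from $x$ to $y$.}
\end{equation}

Now fix $I$ and $z$. The condition $z^I=z$ fixes $x_{I^c}$ and $y_I$, and leaves $x_I$ and $y_{I^c}$ free. Hence
\begin{equation}\label{one}
\sum_{(x,y):\,z^I=z}q_I(x,y)=\Big(\sum_{x_I}\prod_{i\in I}p_i(x)\Big)\Big(\sum_{y_{I^c}}\prod_{i\notin I}p_i(y)\Big)=1 .
\end{equation}
For the last equality, sum the variables in decreasing order of their index. The factor $p_i(x)$ depends only on $x_1,\dots,x_i$, and its sum over $x_i$ is $1$.

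Apply \eqref{step} and the Cauchy--Schwarz inequality along each path, and then \eqref{load}. Bound the resulting term, in which $j=j(x,y)$, by the sum over all $j$. This gives
$$2\Var_\mu f\le2mK\sum_{j=1}^m\sum_{k=1}^m\ \sum_{I\in\{I_{j,k-1},\,I_{j,k}\}}\ \sum_{x,y}\mu(z^I)\,q_I(x,y)\,F_{j+k}(z^I).$$
By \eqref{one} the right side equals $4m^2K\sum_i\D_{\{i\}}(f)$. \qed

\subsection{Proof of Lemma \ref{compare}}
We use induction on $|V|$ and, for fixed $|V|$, on the number of vertices with $h_v>0$. If $h\equiv0$, then $\mu^+=\mu^-$. Otherwise choose $v$ with $h_v>0$, and let $h'$ be $h$ with $h_v$ replaced by $0$. Let $M_o^+$ be the Ising mean of $\sigma_o$ given $\sigma_v=1$. The FKG inequality gives $M_o^+\ge M_o(h')$. Since $e^{h_v\sigma_v}$ is proportional to $1+(e^{2h_v}-1)\mathbf 1_{\sigma_v=1}$,
\begin{equation}\label{mix}
M_o(h)=\frac{M_o(h')+\theta M_o^+}{1+\theta},\qquad \theta=(e^{2h_v}-1)\,\frac{1+M_v(h')}2 .
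\end{equation}

We decompose $\mu^\pm$ in the same way. For $c\in[\min\phi_v,\max\phi_v]$ put $\psi=\phi_v(x_v)-c$, and define probability measures $\nu^\pm$ and nonnegative functions $g^\pm$ by
$$\nu^\pm(x)\propto\mu(x)\,e^{-|\psi|}\exp\Big\{\pm\sum_{u\ne v}\phi_u(x_u)\Big\},\qquad g^\pm=e^{|\psi|\pm\psi}-1 .$$
Then
$$\mu^\pm=\frac{\nu^\pm+g^\pm\nu^\pm}{1+\nu^\pm[g^\pm]} .$$
We have $g^+=0$ when $c=\max\phi_v$, and $g^-=0$ when $c=\min\phi_v$. By continuity we may choose $c$ so that $\nu^+[g^+]=\nu^-[g^-]$. Call this common value $\theta'$.

The induction hypothesis applies to $\nu^\pm$ with the field $h'$. At the vertex $v$ it gives $\nu^+(\psi>0)+\nu^-(\psi\le0)\le1+M_v(h')$. Put $A=\max\phi_v-c$ and $B=c-\min\phi_v$, so that $A+B\le2h_v$. Then
$$\theta'^2\le(e^{2A}-1)(e^{2B}-1)\,\nu^+(\psi>0)\,\nu^-(\psi\le0)\le(e^{A+B}-1)^2\Big(\frac{1+M_v(h')}2\Big)^2\le\theta^2 .$$

Next, for any $a,a'\in\Sigma_v$, the marginals at $o$ of $\nu^+(\cdot\mid x_v=a)$ and $\nu^-(\cdot\mid x_v=a')$ are at distance at most $M_o^+$. If $o=v$ this holds because $M_o^+=1$. Otherwise the two measures form a pair as in the lemma on $V\setminus\{v\}$. For each neighbour $u$ of $v$, the weight $w_u$ is multiplied by $\sqrt{W_{uv}(\cdot,a)W_{uv}(\cdot,a')}$, and $\phi_u$ is replaced by
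$$\phi_u+\tfrac12\log\frac{W_{uv}(\cdot,a)}{W_{uv}(\cdot,a')}.$$
This function has oscillation at most $2(h_u+J_{uv})$. The fields $h_u+J_{uv}$ are those of the Ising measure conditioned on $\sigma_v=1$, so the induction hypothesis gives the claim.

The measures $g^\pm\nu^\pm$ are mixtures of these conditional laws, each of total mass $\theta'$. By convexity, and by the induction hypothesis for $\nu^\pm$ at $o$,
$$\|\mu_o^+-\mu_o^-\|_{var}\le\frac{M_o(h')+\theta'M_o^+}{1+\theta'}.$$
The right side is nondecreasing in $\theta'$, so by \eqref{mix} it is at most $M_o(h)$. \qed

\subsection{Estimates for the dual model}
Consider a finite graph $H$ with edge set $E$ and weights $\omega_e\in[0,1]$. For $F\subset E$ let $\omega(F)=\prod_{e\in F}\omega_e$, and let $\partial F$ be the set of vertices of odd degree in $F$. Put
$$Z_A(E)=\sum_{F\subset E,\ \partial F=A}\omega(F).$$
The high-temperature expansion states that $Z_A(E)/Z_\emptyset(E)=\langle\sigma_A\rangle$. Here $\sigma_A=\prod_{y\in A}\sigma_y$, and the mean is taken in the zero-field Ising model with $\tanh J_e=\omega_e$. An edge of weight $1$ identifies its endpoints. We write $G_H(y,z)=\langle\sigma_y\sigma_z\rangle$, and $G(y,z)$ for the infinite-volume limit on $\Z^2$ with all weights equal to $t$. We use four classical results.

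\begin{itemize}
\item \emph{Griffiths' inequalities} (see \cite{FV}). The number $\langle\sigma_A\rangle$ lies in $[0,1]$ and is nondecreasing in the weights and in $E$. Moreover $\langle\sigma_A\sigma_B\rangle\ge\langle\sigma_A\rangle\langle\sigma_B\rangle$. In particular $G_H(y,z)\ge G_H(y,a)G_H(a,z)$.

\item \emph{The Simon--Lieb inequality} (\cite{Sim,Lieb}; see also \cite{DT}). For a vertex set $S$ containing $y$,
\begin{equation}\label{SL}
G_H(y,z)\le G_S(y,z)+\sum_{\{a,b\}\in E:\ a\in S,\ b\notin S}G_S(y,a)\,G_H(b,z).
\end{equation}
Here $G_S$ refers to the induced subgraph, and $G_S(y,z)=0$ if $z\notin S$.

\item \emph{Monotonicity} \cite{MMS}. The function $G(0,(p,q))$ is nonincreasing in $|p|$ and in $|q|$.

\item \emph{The exact asymptotics} \cite{MW}. For $T<T_c$ there are $b_1,b_2>0$ such that, as $N\to\infty$,
\begin{equation}\label{Wu}
G(0,(N,N))\sim b_1N^{-1/2}e^{-2\lambda N},\qquad G(0,(N,0))\sim b_2N^{-1/2}e^{-\tau N}.
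\end{equation}
\end{itemize}

\begin{lem}\label{dual}
Let $\|(p,q)\|=\max\{\lambda(|p|+|q|),\,\tau|p|,\,\tau|q|\}$ and $\square(y)=y+\{-3s,\dots,3s\}^2$.
\begin{enumerate}
\item[(i)] $G(y,z)\le e^{-\|y-z\|}$ for all $y,z$.
\item[(ii)] For large $s$, $G_{\square(y)}(y,z)\ge s^{-1}e^{-2\lambda s}$ whenever $|y-z|_\infty\le s$.
\item[(iii)] For large $s$, $G_{\square(y)}(y,y+(s,0))\ge s^{-1}e^{-\tau s}$.
\end{enumerate}
\end{lem}

\begin{proof}
Both sequences in \eqref{Wu} are supermultiplicative, so $G(0,(N,N))\le e^{-2\lambda N}$ and $G(0,(N,0))\le e^{-\tau N}$ for all $N\ge0$. For $p,q\ge0$, Griffiths' inequality and the lattice symmetries bound $G(0,(p,q))^2$ by each of $G(0,(p+q,p+q))$, $G(0,(2p,0))$ and $G(0,(0,2q))$. This proves (i).

By \eqref{SL} and (i), $G(y,z)-G_{\square(y)}(y,z)\le4(6s+1)e^{-3\lambda s}$. If $|y-z|_\infty\le s$, monotonicity gives $G(y,z)\ge G(0,(s,s))$. Now (ii) and (iii) follow from \eqref{Wu} and $\tau<2\lambda$.
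\end{proof}

\subsection{Proof of Proposition \ref{cross}}
By symmetry we may assume that $L=L_i$ is the set \eqref{channel}. Let $Z^{++}$ and $Z^{+-}$ be the values of $W_i$ for the zero-field ferromagnet when $S_i$ is all plus and $S_{i+1}$ is all plus or all minus, respectively.

\medskip
\emph{Step 1: $\rho(W_i)\le(Z^{++}/Z^{+-})^2$.}
Let the configurations $a,a'$ on $S_i$ and $b,b'$ on $S_{i+1}$ attain the maximum $\rho=\rho(W_i)$. We may assume $\rho>1$. Merge $S_{i+1}$ into one vertex $o$ with spin space $\{b,b'\}$. Parallel edges are merged as well, and their comparison couplings $1/T$ are added. Let $\mu^+$ and $\mu^-$ be the measures on $L\cup\{o\}$ given by the weights in $W_i$ when $x_{S_i}=a$ and $x_{S_i}=a'$, multiplied by a weight $w_o(x_o)$. Choose $w_o$ so that the odds of $b$ against $b'$ are $\sqrt\rho$ under $\mu^+$. They are then $1/\sqrt\rho$ under $\mu^-$.

The two measures form a pair as in Lemma \ref{compare}, with $\phi_o=0$, $h_o=0$ and, for $u\in L$,
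$$\phi_u=\frac12\sum_{v\in S_i,\ v\sim u}\log\frac{W_{uv}(\cdot,a_v)}{W_{uv}(\cdot,a'_v)},\qquad h_u=\frac1T\,\#\{v\in S_i:v\sim u\}.$$
That lemma gives
$$\frac{\sqrt\rho-1}{\sqrt\rho+1}\le M_o(h)=\frac{Z^{++}-Z^{+-}}{Z^{++}+Z^{+-}},$$
which is the claim.

\medskip
\emph{Step 2: duality.}
Let $H$ be the graph formed by the sides of the cells of $L$. Give a side the weight $t$ if it separates two sites of $\Lambda\setminus\Lambda_0$, and the weight $1$ otherwise. Extend $\sigma\in\{-1,1\}^L$ by $+1$ to the other cells of the plane, and record the edges of $H$ that separate opposite spins. Each column of $L$ is an interval, so $H$ encloses no cell outside $L$. This map is therefore a bijection onto the edge sets $F$ of $H$ with $\partial F=\emptyset$. The weight of $\sigma$ is a constant times $\omega(F)$.

Now extend $\sigma$ instead by the configuration $\eta$ that equals $1$ where $q\ge\alpha p$ and $-1$ elsewhere. It is constant on each of the two separators, with opposite signs. The edges of $H$ separating opposite spins of $\eta$ form a staircase path $F_0$, from a vertex $y$ with abscissa $r$ to a vertex $z$ with abscissa $n/2$. The recorded edge sets are now the sets $F\triangle F_0$ with $\partial F=\emptyset$, and the constant in the weight is unchanged. Using the symmetry under a global spin flip, we get
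$$Z^{+-}/Z^{++}=G_H(y,z).$$

\medskip
\emph{Step 3: a lower bound for $G_H(y,z)$.}
Let $z_j$ be the left endpoint of the horizontal edge of $F_0$ that starts at abscissa $r+(j+3)s$. Here $0\le j\le N$, and $N$ is the last index for which this abscissa is at most $n/2-3s$. Thus $N\le n/(2s)\le s^2$. The midpoints of the horizontal edges of $F_0$ are within vertical distance $1/2$ of the line $q=\alpha p$. Since $|\alpha|s+1\le s$, it follows that $|z_{j+1}-z_j|_\infty\le s$.

Every cell inside $\square(z_j)$ satisfies $r<p<n/2$ and $|q-\alpha p|\le6s+1\le r/(2s)$. Hence $\square(z_j)$ is a subgraph of $H$. The parts of $F_0$ from $y$ to $z_0$ and from $z_N$ to $z$ have at most $16s$ edges in total. Griffiths' inequalities and Lemma \ref{dual}(ii) now give
$$G_H(y,z)\ge t^{16s}\big(s^{-1}e^{-2\lambda s}\big)^N\ge e^{-\lambda n-C\eps_n}.$$
The three steps together prove the proposition. \qed

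\subsection{Proof of Theorem \ref{upper}}
We use two standard facts. First, $R(\mu\otimes\mu')\le\max\{R(\mu),R(\mu')\}$. Second, if $A^{-1}\le\mu/\mu'\le A$, then $R(\mu)\le A^2R(\mu')$. The second fact follows from the expression of $\D_B$, and of the variance, as a minimum.

On each of the $8r$ edges leaving $\Lambda_0$, fix spins $a_0,b_0$ and replace $W_{uv}(a,b)$ by $W_{uv}(a,b_0)W_{uv}(a_0,b)/W_{uv}(a_0,b_0)$. Each such weight changes by a factor between $e^{-4/T}$ and $e^{4/T}$. The new measure is a product $\mu_0\otimes\mu$ of measures of the form \eqref{class} on $\Lambda_0$ and on $\Lambda\setminus\Lambda_0$. Lemma \ref{sweep} gives $R(\mu_0)\le e^{Cs^2}$. Therefore
\begin{equation}\label{cut}
R(\pi)\le e^{Cs^2}\max\{1,R(\mu)\}.
\end{equation}

It remains to bound $R(\mu)$. Let $S=\bigcup_iS_i$ and $B_i=L_{i-1}\cup S_i\cup L_i$, and for a function $f$ put $\bar f=\mu[f\mid x_S]$. Given $x_S$ the channels are independent. The Efron--Stein inequality thus gives
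\begin{equation}\label{part1}
\mu[(f-\bar f)^2]\le\sum_i\D_{L_i}(f)\le\sum_i\D_{B_i}(f).
\end{equation}

Multiplication by a function of one variable does not change a cross ratio. So by Proposition \ref{cross}, applied to $\mu_0\otimes\mu\in\M_n(T)$, the law of $(x_{S_1},\dots,x_{S_m})$ satisfies \eqref{cyc} with $K=e^{2\lambda n+C\eps_n}$. Let $f_i=\mu[f\mid x_{B_i^c}]$. The conditional laws of the channels outside $B_i$ do not involve $x_{S_i}$, so $\mu[f_i\mid x_S]$ does not depend on $x_{S_i}$. Lemma \ref{cycle} and Jensen's inequality give
\begin{equation}\label{part2}
\Var_\mu\bar f\le2m^2K\sum_i\mu\big[(\bar f-\mu[f_i\mid x_S])^2\big]\le2m^2K\sum_i\D_{B_i}(f).
\end{equation}

The block $B_i$ lies in a cone of opening at most $3/s$. After quarter turns, this cone lies within angle $\pi/3$ of the positive horizontal axis. Each column of $B_i$ then has at most $6n/s+1\le7s^2$ sites. Applying Lemma \ref{sweep} to the conditional law on $B_i$ and averaging, we obtain
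$$\D_{B_i}(f)\le e^{Cs^2}\sum_{v\in B_i}\D_{\{v\}}(f).$$
Each site lies in at most two blocks, and $\Var_\mu f$ is the sum of the left sides of \eqref{part1} and \eqref{part2}. Hence $R(\mu)\le2(1+2m^2K)e^{Cs^2}\le e^{2\lambda n+C\eps_n}$. The theorem follows from \eqref{cut} and \eqref{gap}. \qed

\subsection{Proof of Theorem \ref{lower}}\label{lowerproof}
Let $E$ be the edge set of the grid $\{0,\dots,n\}^2$, with corners $c_1=(0,0)$, $c_2=(n,0)$, $c_3=(n,n)$ and $c_4=(0,n)$. Give the weight $1$ to the edges of the free segments and the weight $t$ to all other edges. Let $G^\star$ be the two-point function for these weights.

Extend a configuration $x$ by $+1$ beyond the left and right sides and by $-1$ beyond the top and bottom sides. Let $F(x)\subset E$ be the set of edges separating opposite spins. The map $x\mapsto F(x)$ is a bijection onto the sets $F$ with $\partial F=\{c_1,c_2,c_3,c_4\}$, and
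\begin{equation}\label{law}
\pi^\star(x)=\frac{\omega(F(x))}{Z_{\{c_1,c_2,c_3,c_4\}}(E)}\le\frac{\omega(F(x))}{Z_\emptyset(E)\,G^\star(c_1,c_2)\,G^\star(c_3,c_4)}
\end{equation}
by Griffiths' inequality.

\medskip
\emph{Step 1: correlations along a side.} We show that
\begin{equation}\label{side}
G^\star(c_1,c_2)=G^\star(c_3,c_4)\ge e^{-\lambda n-C\eps_n}.
\end{equation}
The equality holds by symmetry. For the inequality we multiply correlations along a route from $c_1$ to $c_2$. Each free segment contributes $1$. The two stretches next to the corners contribute at least $t^{3\ell}$ together. To cross one of the $k-1$ gaps of length $g$, go up $3s$ edges, make $\lfloor g/s\rfloor\le s$ horizontal jumps of length $s$ and fewer than $s$ unit steps, and go down $3s$ edges. The boxes $\square(y)$ around the starting points of the jumps lie in the square, because $3s\le\ell$. By Lemma \ref{dual}(iii), a gap therefore contributes at least $t^{7s}s^{-s}e^{-\tau g}$. Since $k\le s$ and $\tau gk\le\lambda n+\tau s$, we obtain \eqref{side}.

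\medskip
\emph{Step 2: correlations from a corner.} We show that for every corner $c$ and every vertex $z$,
\begin{equation}\label{corner}
G^\star(c,z)\le e^{-\lambda|c-z|_1+C\eps_n}.
\end{equation}
Contract each of the $4k$ free segments to one vertex, and call the other vertices \emph{ordinary}. The corners and all neighbours of a segment are ordinary. We may assume that $z$ is ordinary. Otherwise it has an ordinary neighbour $z'$, and $G^\star(c,z)\le t^{-1}G^\star(c,z')$.

For a set $\mathcal I$ of segments, let $G^{\mathcal I}$ be the two-point function after all the other segments have been deleted. Then $G^\emptyset\le G$. Let $y$ and $z$ be ordinary. We apply \eqref{SL} twice: first from $y$, with $S$ the set of ordinary vertices, and then from $z$, with $S$ the complement of a segment $I$. This gives
$$G^{\mathcal I}(y,z)\le G(y,z)+\sum_{I\in\mathcal I}\sum_{a\sim I}G(y,a)\,G^{\mathcal I}(I,z),\qquad
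G^{\mathcal I}(I,z)\le\sum_{b\sim I}G^{\mathcal I\setminus\{I\}}(b,z),$$
where the sums over $a$ and $b$ have one term for each edge leaving $I$. By iteration, $G^\star(c,z)$ is at most $G(c,z)$ plus a sum of products
\begin{equation}\label{chain}
G(c,a_1)\,G(b_1,a_2)\cdots G(b_{j-1},a_j)\,G(b_j,z),
\end{equation}
in which $a_i,b_i\sim I_i$ and the segments $I_1,\dots,I_j$ are distinct. At most $n$ edges leave a segment. So the number of terms is at most $\sum_{j\le4k}(4kn^2)^j\le e^{C\eps_n}$.

For a segment $I$, let $e(I)$ be its endpoint with the smaller coordinate along the side. This coordinate is a multiple of $\ell$ in $[\ell,n-\ell]$. Let $\hat I$ be the point obtained by moving $e(I)$ a distance $\ell$ perpendicularly into the square. We claim that for distinct segments,
\begin{equation}\label{metric}
\|y-y'\|\ge\lambda|\hat I-\hat I'|_1\qquad\text{for all }y\in I,\ y'\in I'.
\end{equation}
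If $I$ and $I'$ lie on the same side and are $i$ periods apart, then
$$\|y-y'\|\ge\tau\big((i-1)\ell+g\big)\ge\tau ig\ge\lambda i\ell=\lambda|\hat I-\hat I'|_1 .$$
If they lie on different sides, then $|\hat I-\hat I'|_1=|e(I)-e(I')|_1-2\ell\le|y-y'|_1$. This proves \eqref{metric}.

A neighbour of $I$ is at distance $1$ from a point of $I$, and at $\ell^1$ distance at most $2\ell$ from $\hat I$. By Lemma \ref{dual}(i), \eqref{metric} and the triangle inequality, each product \eqref{chain} is at most $\exp\{-\lambda|c-z|_1+4\lambda\ell+8\tau k\}$. The same bound holds for $G(c,z)$, and \eqref{corner} follows.

\medskip
\emph{Step 3: the bottleneck.}
At each vertex call the north and east edges \emph{partners}, and likewise the south and west edges. Split every vertex of degree four in $F(x)$ by joining partners. Then $F(x)$ decomposes into loops and two open contours that pair the corners, and these curves do not cross. So the contour from $c_1$ ends at $c_2$ or at $c_4$. Let $A$ be the event that it ends at $c_2$. The reflection $(p,q)\mapsto(q,p)$ preserves the weights and the partners, fixes $c_1$, and exchanges $c_2$ and $c_4$. Hence $\pi^\star(A)=1/2$.

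For a site $v$, let $U_v$ be the set of the four vertices of its cell. Let $X_v$ be the event that both open contours visit $U_v$. Flipping $x_v$ does not alter a contour that avoids $U_v$, and one open contour determines the pairing. So this flip can lead out of $A$ only if $x\in X_v$. Using the indicator of $A$ as a test function, we get
\begin{equation}\label{cheeger}
1-\beta_1\le\frac{\sum_{x\in A,\ y\notin A}\pi^\star(x)P(x,y)}{\pi^\star(A)\,\pi^\star(A^c)}\le4\max_v\pi^\star(X_v).
\end{equation}

\medskip
\emph{Step 4: the probability of $X_v$.}
Fix $v$. Given any $F\subset E$, explore it from a corner $c$ as follows. If the current vertex is in $U_v$, stop with success. Otherwise inspect the edges at this vertex that have not yet been traversed. Begin with the partner of the incoming edge, if it is one of them, and continue in a fixed order. Traverse the first edge found to be in $F$. If there is none, stop with failure.

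Let $\Gamma_c$ be the set of trails produced by successful explorations. A trail $\gamma\in\Gamma_c$ determines the set $\bar\gamma\supset\gamma$ of inspected edges, and the exploration of $F$ produces $\gamma$ exactly when $F\cap\bar\gamma=\gamma$. So the map $(\gamma,F')\mapsto\gamma\cup F'$ is injective on pairs with $F'\cap\bar\gamma=\emptyset$. For every $E'\subset E$ it follows that
\begin{equation}\label{onearm}
\sum_{\gamma\in\Gamma_c,\ \gamma\subset E'}\omega(\gamma)\,Z_\emptyset(E'\setminus\bar\gamma)\le\sum_{z\in U_v}Z_{\{c\}\triangle\{z\}}(E')\le Z_\emptyset(E')\sum_{z\in U_v}G^\star(c,z),
\end{equation}
where the second inequality is Griffiths' monotonicity.

Let $x\in X_v$. The exploration of $F(x)$ from $c_i$ follows the open contour until its first visit to $U_v$. This gives four trails $\gamma_i\in\Gamma_{c_i}$. They are edge-disjoint, because the two trails on one contour are its part before the first visit to $U_v$ and its part after the last visit. Since $F(x)\cap\bar\gamma_i=\gamma_i$, we also have $\gamma_j\cap\bar\gamma_i=\emptyset$ for $i\ne j$.

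Given the four trails, the rest of $F(x)$ is a subset of $E\setminus\bigcup_i\bar\gamma_i$ with prescribed odd vertices. Correlations are at most $1$, so the total weight of such subsets is at most $Z_\emptyset(E\setminus\bigcup_i\bar\gamma_i)$. We now sum over $\gamma_4,\gamma_3,\gamma_2,\gamma_1$ in this order, applying \eqref{onearm} to $\gamma_j$ with $E'=E\setminus\bigcup_{i<j}\bar\gamma_i$. Together with \eqref{law} this gives
$$\pi^\star(X_v)\le\frac{\prod_{i=1}^4\sum_{z\in U_v}G^\star(c_i,z)}{G^\star(c_1,c_2)\,G^\star(c_3,c_4)} .$$

Every point $z$ of the square satisfies $\sum_i|c_i-z|_1=4n$, and $U_v$ has $\ell^1$ diameter $2$. So by \eqref{corner} the numerator is at most $e^{-4\lambda n+C\eps_n}$. By \eqref{side} the denominator is at least $e^{-2\lambda n-C\eps_n}$. Inserting these bounds in \eqref{cheeger} gives $1-\beta_1\le e^{-2\lambda n+C\eps_n}$. The statement about $\kappa$ follows from Theorem \ref{DS}. \qed

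\begin{thebibliography}{99}

\bibitem{Ale} K. S. Alexander, The spectral gap of the 2-D stochastic Ising model with nearly single-spin boundary conditions, \emph{J. Stat. Phys.} 104 (2001), 59--87.

\bibitem{AY} K. S. Alexander and N. Yoshida, The spectral gap of the 2-D stochastic Ising model with mixed boundary conditions, \emph{J. Stat. Phys.} 104 (2001), 89--109.

\bibitem{BKMP} N. Berger, C. Kenyon, E. Mossel and Y. Peres, Glauber dynamics on trees and hyperbolic graphs, \emph{Probab. Theory Related Fields} 131 (2005), 311--340.

\bibitem{CGMS} F. Cesi, G. Guadagni, F. Martinelli and R. H. Schonmann, On the two-dimensional stochastic Ising model in the phase coexistence region near the critical point, \emph{J. Stat. Phys.} 85 (1996), 55--102.

\bibitem{DS} P. Diaconis and D. Stroock, Geometric bounds for eigenvalues of Markov chains, \emph{Ann. Appl. Probab.} 1 (1991), 36--61.

\bibitem{DSS} J. Ding, J. Song and R. Sun, A new correlation inequality for Ising models with external fields, \emph{Probab. Theory Related Fields} 186 (2023), 477--492.

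\bibitem{DT} H. Duminil-Copin and V. Tassion, A new proof of the sharpness of the phase transition for Bernoulli percolation and the Ising model, \emph{Comm. Math. Phys.} 343 (2016), 725--745.

\bibitem{DM} A. Dvoretzky and Th. Motzkin, A problem of arrangements, \emph{Duke Math. J.} 14 (1947), 305--313.

\bibitem{FH} B. Franke and A. Helali, The convergence rate of the Gibbs sampler for the 2-D Ising model via a geometric bound, arXiv:1804.09198 (2018).

\bibitem{FV} S. Friedli and Y. Velenik, \emph{Statistical Mechanics of Lattice Systems}, Cambridge University Press, 2017.

\bibitem{GG} S. Ganguly and R. Gheissari, Polynomial mixing for 2D Ising with plus boundary conditions, arXiv:2611.31180 (2026).

\bibitem{GR} D. Gillman and D. Randall, Slow convergence of Ising and spin glass models with well-separated frustrated vertices, arXiv:2605.25323.

\bibitem{Ing} S. Ingrassia, On the rate of convergence of the Metropolis algorithm and Gibbs sampler by geometric bounds, \emph{Ann. Appl. Probab.} 4 (1994), 347--389.

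\bibitem{Lieb} E. H. Lieb, A refinement of Simon's correlation inequality, \emph{Comm. Math. Phys.} 77 (1980), 127--135.

\bibitem{Mar} F. Martinelli, On the two-dimensional dynamical Ising model in the phase coexistence region, \emph{J. Stat. Phys.} 76 (1994), 1179--1246.

\bibitem{MW} B. M. McCoy and T. T. Wu, \emph{The Two-Dimensional Ising Model}, Harvard University Press, 1973.

\bibitem{MMS} A. Messager and S. Miracle-Sol\'e, Correlation functions and boundary conditions in the Ising ferromagnet, \emph{J. Stat. Phys.} 17 (1977), 245--262.

\bibitem{MS} E. Mossel and A. Sly, Exact thresholds for Ising--Gibbs samplers on general graphs, \emph{Ann. Probab.} 41 (2013), 294--328.

\bibitem{PV} C.-E. Pfister and Y. Velenik, Interface, surface tension and reentrant pinning transition in the 2D Ising model, \emph{Comm. Math. Phys.} 204 (1999), 269--312.

\bibitem{Sch} R. H. Schonmann, Slow droplet-driven relaxation of stochastic Ising models in the vicinity of the phase coexistence region, \emph{Comm. Math. Phys.} 161 (1994), 1--49.

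\bibitem{SC} S.-Y. Shiu and T.-L. Chen, On the rate of convergence of the Gibbs sampler for the 1-D Ising model by geometric bound, \emph{Statist. Probab. Lett.} 105 (2015), 14--19.

\bibitem{Sim} B. Simon, Correlation inequalities and the decay of correlations in ferromagnets, \emph{Comm. Math. Phys.} 77 (1980), 111--126.

\end{thebibliography}

\end{document}
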